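# Worst-Case Settling Time of Safe Distributed Optimal Output Consensus for Linear Agents with Real Unstable Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast a linear agent can reach an optimal consensus point without leaving a convex safety set, in the worst case over such sets. The agent is controllable, has no zero at the origin, and has no prescribed input bound. We define an explicit index $\Theta$ from the invariant factors of its system matrix. If all zeros in the closed right half-plane are real, the worst-case settling time from the best initial state lies between $\Theta/8$ and $7\Theta$. It equals $(1+o(1))\Theta$ as the number of these zeros grows within a fixed compact subinterval of $(0,\infty)$. For instance, $p$ decoupled channels with one zero each in $[1,2]$ need time of order $\ln p$ when the zeros coincide, but of order $p$ when they are distinct. We also give a distributed protocol that uses only gradients measured at the outputs. For such agents, suitable starting points and a fixed condition number, its uniform exponential rate and its error under drifting costs have the optimal worst-case order.

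## I. INTRODUCTION

Distributed optimal consensus asks a network of agents to steer their outputs to the minimizer of a sum of private costs. For high-order agents, a common design combines an optimization layer with a tracking layer [2]. Ma, Liang and Hong [1] added the requirement that every output stay in a convex safety set, and replaced the minimum phase assumption by the absence of transmission zeros at the origin. Their protocol projects onto an inner set that expands sufficiently slowly. Safe convergence has since been studied for nonlinear dynamics [3], [4], and unstable zeros are known to obstruct safety filters [5], [6]. These results leave open how much of the slowness is unavoidable.

Limits imposed by unstable zeros are classical. Lau, Middleton and Braslavsky [7] related undershoot to settling time for scalar plants with one or two positive zeros, and [8] constructed inputs attaining those limits. For unconstrained multivariable plants, Qiu and Davison [9] expressed the optimal quadratic tracking cost through $2\sum 1/z$. The role of zero directions was studied in [10], [11]. Lohéac, Trélat and Zuazua [12] showed that state constraints can force a positive minimal time even with unrestricted inputs. To our knowledge, no earlier result gives matching explicit bounds for arbitrarily many zeros and outputs under a general convex constraint.

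The difficulty is that the safety set couples the zeros. A thin set forces different zeros to act on the same output direction. An asymmetric set leaves little room for the undershoot that they require. A matching upper bound must handle every convex set without paying for output directions that the zeros do not affect.

The contributions are as follows.

1) We prove a settling-time lower bound $\Theta/8$ for every agent satisfying the dynamical assumptions of [1]. It holds on a suitable smooth convex set, for every controller that keeps the state and input bounded, and from every initial state.

2) We prove the upper bound $7\Theta$ on every compact convex set, from a suitable rest point, when the unstable zeros are real. Both constants become $1+o(1)$ when many such zeros lie in a fixed compact subinterval of $(0,\infty)$. Nonreal unstable zeros add an explicit term to the upper bound.

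3) For real unstable zeros and a fixed condition number, we determine the best worst-case order of the uniform exponential rate in the setting of [1], for suitably placed agents. We do the same for the tracking error under time-varying costs, which [1] proposes as future work.

Section II formulates the problem and states the main result. Sections III and IV prove the lower and upper bounds. Section V treats distributed protocols, Section VI gives examples, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathcal B(c,r)$ is a closed ball, and $P_\Omega$ is the projection onto $\Omega$. The Laplace transform of $v$ is $\hat v$. Roots are counted with multiplicity unless called distinct. A function *vanishes on* a polynomial $q$ if it vanishes at each root of $q$ to at least the multiplicity of that root.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Graph theory

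The $N$ agents communicate over a connected undirected graph with Laplacian $\mathcal L$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Since $\prod_{j\ge2}(I-\mathcal L/\lambda_j)=\mathbf 1\mathbf 1^T/N$, they can compute an exact average in $N-1$ exchanges with neighbors [13]. We assume that these exchanges can be completed in any prescribed positive time.

### B. Problem formulation

Agent $i$ has dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^p,\qquad x_i\in\mathbb R^{n_i}.$$
All outputs should approach $y^*=\arg\min_{y\in\Omega}\sum_i f_i(y)$. A trajectory is *safe* if its state and input are bounded and its output lies in $\Omega$ for all $t\ge0$. No bound on the input is prescribed.

**Assumption 2.1.** Each $(A_i,B_i)$ is controllable, and $\operatorname{Rank}\begin{bmatrix}A_i&B_i\\ C_i&0\end{bmatrix}=n_i+p$.

**Assumption 2.2.** The set $\Omega$ is compact and convex with nonempty interior. Its diameter is denoted by $D$.

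**Assumption 2.3.** Each $f_i$ is $\mu$-strongly convex on $\mathbb R^p$ with $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

These assumptions are in force throughout. The paper [1] also assumes that $\partial\Omega$ has bounded curvature. Our lower bounds use such sets, and our upper bounds do not need this property.

Until Section V we consider one agent and omit $i$. Any $c\in\Omega$ can be the optimizer, as the costs $f_i=\frac\mu2\|y-c\|^2$ show. We therefore define the *worst-case safe settling time*
$$T^*=\sup_\Omega\ \inf_{x(0)}\ \sup_{c\in\Omega}\ \inf\{T\ge0:\text{ a safe trajectory from }x(0)\text{ has }y(t)=c\text{ for }t\ge T\}.$$

### C. Zero structure

Let $e_p\mid\dots\mid e_1$ be the last $p$ monic invariant factors [18] of the system matrix $\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}$. Their roots are the zeros of the agent, and $e_1(0)\ne0$. Let $d_k$ be the monic factor of $e_k$ containing its positive real roots.

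**Lemma 2.1.** There are a real unimodular polynomial matrix $M(s)$, with rows $M_1,\dots,M_p$, and a constant matrix $\Pi$ such that the following hold.

1. For every bounded trajectory with $x(0)=0$, the function $M_k\hat y$ vanishes on $d_k$.
2. Let $v$ be smooth, zero for $t\le0$, and equal to $\Delta$ for large $t$. Suppose each entire function $sM_k(s)\hat v(s)$ vanishes, with multiplicity, at the roots of $e_k$ in $\operatorname{Re}s\ge0$. Then $v$ is the output of a bounded trajectory from $x(0)=0$. This trajectory depends linearly on $v$, and $(x,u)\to\Pi\Delta$ exponentially.

*Proof:* See Appendix I.

For a nonconstant polynomial $q$ with positive roots, let $z(q)$ be its smallest root. Let $\mathcal E(q)$ be the real span of the functions $t^je^{-zt}$ on $t\ge0$, where $z$ is a root of multiplicity greater than $j$. For $\ell\ge0$, define
$$S(q)=\sum_{q(z)=0}\frac1z,\qquad F_q(\sigma)=\sum_{q(z)=0}\ln\frac{z+\sigma}{z-\sigma},\qquad \tau(q,\ell)=\inf_{0<\sigma<z(q)}\frac{\ell+F_q(\sigma)}{\sigma}.$$
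The index of the agent is
$$\boxed{\ \Theta=\max_{k:\,d_k\ne1}\tau(d_k,\ln k)=\max_{k:\,d_k\ne1}\ \inf_{0<\sigma<z(d_k)}\frac1\sigma\ln\frac{k\,d_k(-\sigma)}{d_k(\sigma)}.\ }\tag{1}$$
We also write $g=\deg d_1$, $z_1=z(d_1)$, and
$$S=S(d_1),\qquad \Lambda=\max_{k:\,d_k\neq1}\frac{\ln k}{z(d_k)},\qquad R=\sum_{\substack{e_1(z)=0\\ \operatorname{Re}z\ge0,\ \operatorname{Im}z>0}}\frac{\pi}{\operatorname{Im}z}.$$
If $d_1=1$, set $\Theta=S=\Lambda=0$. Note that $R=0$ exactly when all zeros in the closed right half-plane are real.

**Lemma 2.2.** Let $\alpha(\rho)=\rho^{-1}\operatorname{artanh}\rho$ for $0<\rho<1$.

1. $\max\{2S,\Lambda\}\le\Theta\le2\Lambda+2.2S$.
2. For all $q,\ell,\rho$, some $\sigma\in[\rho z(q),z(q))$ satisfies $\ell+F_q(\sigma)\le\sigma\,\alpha(\rho)\,\tau(q,\ell)$.

*Proof:* The function $\alpha$ increases from $1$, and $F_q(\sigma)/\sigma=\sum_z(2/z)\alpha(\sigma/z)$. Hence $F_q(\sigma)\ge2\sigma S(q)$, and
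$$F_q(\sigma)\le2\sigma\alpha(\rho)S(q)\quad\text{for }\sigma\le\rho z(q).\tag{2}$$
The lower bounds in the first claim follow by taking $k=1$ and by using $\sigma<z(d_k)$. For the upper bound, take $\sigma=z(d_k)/2$ and use $\alpha(1/2)<1.1$.

For the second claim, replacing a smaller $\sigma$ by $\rho z(q)$ multiplies $(\ell+F_q(\sigma))/\sigma$ by at most $\alpha(\rho)$. The infimum over $[\rho z(q),z(q))$ is attained because $F_q$ diverges at $z(q)$. ∎

### D. Main result

**Theorem 2.1.** Under Assumption 2.1,
$$\Theta/8\le T^*\le7\Theta+R.\tag{3}$$
Moreover, $T^*/\Theta\to1$ along every sequence of such agents with
$$d_1\ne1,\qquad\ln(1+g)=o(z_1\Theta),\qquad R=o(\Theta).\tag{4}$$
Condition (4) holds if $R=0$, the positive zeros lie in a fixed compact subinterval of $(0,\infty)$, and their number $\sum_k\deg d_k$ tends to infinity.

The proof is completed in Section IV.

**Remark 2.1.** For $R=0$, the time $T^*$ is of order $S+\Lambda$, with absolute constants. A zero $z$ that appears once in each of $m$ invariant factors contributes $1/z$ to $S$, and $(\ln m)/z$ to the maximum defining $\Lambda$. In the sum of [9], it is counted $m$ times.

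## III. LOWER BOUND ANALYSIS VIA NONNEGATIVE EXPONENTIAL SUMS

We prove the lower bound in a stronger form, which allows a 10% error.

**Definition 3.1.** A time $T>0$ is *obstructed* if there are a set $\Omega$ with smooth boundary and finitely many targets $c_j\in\Omega$ with the following property. For every initial state there is a $j$ such that every safe trajectory from that state satisfies $\|y(t)-c_j\|>D/10$ for some $t\ge T$.

If $T$ is obstructed, then so is every smaller positive time, and $T^*\ge T$. By linearity, $\Omega$ may be rescaled to any diameter.

**Lemma 3.1.** Suppose $\varphi\in\mathcal E(d_k)$ is nonnegative and nonzero, $T>0$, and
$$(k+1)\int_T^\infty\varphi\,dt\ge\frac65\int_0^\infty\varphi\,dt.\tag{5}$$
Then $T$ is obstructed.

*Proof:* Let $M'$ consist of the first $k$ rows of $M$. It has rank $k$ everywhere. Thus a generic $p\times k$ matrix $V$ makes $M'(z)V$ invertible at every root $z$ of $d_k$. We may take the columns of $V$ orthonormal.

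Let $\mathcal S\subset\mathbb R^k$ be a regular simplex with unit edges. Its heights are at least $1/\sqrt2$, so its barycentric coordinates $\beta_0,\dots,\beta_k$ are $\sqrt2$-Lipschitz. Let $c_0,\dots,c_k$ be the vertices of $V\mathcal S$. For small $\eta>0$, choose a smooth convex body with
$$V\mathcal S\subset\Omega\subset V\mathcal S+\mathcal B(0,\eta).$$

Suppose safe trajectories from one initial state have outputs $y^0,\dots,y^k$ with $\|y^j(t)-c_j\|\le D/10$ for $t\ge T$. Write $y^j=Vw^j+r^j$, where $Vw^j$ is the projection of $y^j$ onto $V\mathcal S$. Then $\|r^j\|\le\eta$.

Since $d_k$ divides $d_1,\dots,d_k$, Lemma 2.1 shows that
$$\hat w^j-\hat w^0+(M'V)^{-1}M'(\hat r^j-\hat r^0)$$
vanishes on $d_k$. Each derivative of $\hat r^j$ at a root is $O(\eta)$. Hence $\int_0^\infty\varphi\,(w^j-w^0)\,dt=O(\eta)$, uniformly in the initial state and the trajectories. The $\beta_j$ are affine and sum to one, so
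$$\sum_{j=0}^k\int_0^\infty\varphi\,\beta_j(w^j)\,dt=\int_0^\infty\varphi\,dt+O(\eta).\tag{6}$$

We have $\beta_j(w^j)\ge0$ at all times. For $t\ge T$ and small $\eta$, we also have $\beta_j(w^j)\ge1-\sqrt2(1+2\eta)/10\ge0.85$. By (5), the left side of (6) is at least $1.02\int_0^\infty\varphi\,dt$. This is a contradiction for small $\eta$. ∎

Testing against exponential sums is standard [7], [14]. Here the test function must be nonnegative and have a nearly maximal tail. The next two lemmas supply it.

**Lemma 3.2.** Let $q$ be nonconstant with positive roots, and define $\psi$ by
$$\hat\psi(s)=\frac{1-H_q(s)}s,\qquad H_q(s)=\prod_{q(z)=0}\frac{z-s}{z+s}.$$
Then $\psi\in\mathcal E(q)$, $\int_0^\infty\psi\,dt=2S(q)$, and $0\le\psi\le2$.

*Proof:* See Appendix II.

**Remark 3.1.** Lemma 3.2 says that the step response of a stable all-pass filter with real poles stays in $[-1,1]$. For $q=(s-1)^n$, we have $\psi(t)=2e^{-t}\sum_{j<n}(-1)^jL_j(2t)$, where the $L_j$ are Laguerre polynomials. Nonnegativity in that case is a limit of the Askey–Gasper inequality [15]. We do not know a reference for general roots.

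**Lemma 3.3.** Let $q$ be as above, $\ell>0$ and $0<\beta<1/3$. There is a probability density in $\mathcal E(q)$ that gives mass at least $\frac34e^{-\ell}$ to $[T,\infty)$, where
$$T=(1-3\beta)\,\tau(q,\ell)-\frac{12}\beta\sqrt{S(q)/z(q)}.$$

*Proof:* See Appendix III.

**Theorem 3.1.** Under Assumption 2.1 with $d_1\neq1$, the time $\Theta/8$ is obstructed. Along any sequence of such agents with $z_1\Theta\to\infty$, a time $(1-o(1))\Theta$ is obstructed.

*Proof:* Take $k=1$, and let $\varphi$ be the function $\psi$ of Lemma 3.2 for $d_1$. Its integral over $[0.4S,\infty)$ is at least $1.2S$, so (5) holds with $T=0.4S$.

Next take $k$ attaining $\Lambda$ and $\varphi=e^{-z(d_k)t}$. Since $k^{5/6}\le(5k+1)/6$, inequality (5) holds with $T=5\Lambda/6$. The larger of these two times is at least $\Theta/7.9$ by Lemma 2.2.

For the last claim, take $k$ attaining $\Theta$ and set $\ell=\ln(5(k+1)/8)$. The density of Lemma 3.3 for $d_k$ then satisfies (5). Since $\ln k\le\ell+1$, Lemma 2.2 gives $\Theta\le\alpha(\rho)\tau(d_k,\ell)+1/(\rho z_1)$. Also $S(d_k)/z(d_k)\le\Theta/(2z_1)$. Therefore
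$$\frac T\Theta\ge\frac{1-3\beta}{\alpha(\rho)}\Big(1-\frac1{\rho z_1\Theta}\Big)-\frac{12}{\beta\sqrt{2z_1\Theta}}.$$
Let $z_1\Theta\to\infty$, and then let $\beta,\rho\to0$. ∎

## IV. SAFE TRANSFER BASED ON INSCRIBED ZONOTOPES

The transfer has two phases. The output first makes a small preparatory motion, and then moves along a straight line to the target. This is a finite-time form of preactuation [16]. We confine the first phase to a weighted sum of chords of the safety set. Their number depends on the zeros and not on $p$.

**Definition 4.1.** Let $0<\gamma\le1$. A time $T$ is *$\gamma$-feasible* if each nonempty compact convex $K\subset\mathbb R^p$ has a *center* $b(K)\in K$ with the following property. For all $a\in(1-\gamma)K+\gamma b(K)$ and $c\in K$, some trajectory from $x(0)=0$ has an output $v$ with
$$a+v(t)\in K\quad(t\ge0),\qquad a+v(t)=c\quad(t\ge T),$$
and satisfies
$$\|(x,u)(t)-\Pi(c-a)\|\le C_0\operatorname{diam}(K)\,e^{-t/C_0},\tag{7}$$
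where $C_0$ is independent of $K,a,c$.

Adding this trajectory to an equilibrium with output $a$ gives a safe transfer. In particular, $T^*\le T$ for every $1$-feasible $T$.

**Lemma 4.1.** Suppose $d_1\ne1$. Let $d_1=q_1,q_2,\dots,q_{\nu+1}=1$ be monic polynomials, each a proper divisor of the preceding one, and put
$$m_l=\sum_{k=1}^p\deg\frac{d_k}{\gcd(d_k,q_{l+1})}.$$
Suppose $0<\rho<1$, $0<\gamma\le1$, $\sigma_l\in[\rho z_1,z(q_l))$, and
$$\sum_{l=1}^\nu m_l\exp\big(F_{q_l}(\sigma_l)-\sigma_lt_*\big)\le\rho\gamma/6.\tag{8}$$
Then $t_*+2/z_1+R$ is $\gamma$-feasible. If instead $d_1=1$, every $T>R$ is $\gamma$-feasible.

*Proof:* See Appendix IV.

**Theorem 4.1.** Under Assumption 2.1, every $T>(7+\ln(1/\gamma))\Theta+R$ is $\gamma$-feasible. If $d_1\ne1$ and $0<\rho<1$, the time
$$\alpha(\rho)\Theta+\frac{\ln(6g^2/\rho)}{\rho z_1}+\frac2{z_1}+R\tag{9}$$
is $1$-feasible.

*Proof:* Assume $d_1\neq1$. We apply Lemma 4.1 to two different chains.

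First let $z_1<\dots<z_\nu$ be the distinct positive zeros. Let $q_l$ be the factor of $d_1$ containing its roots in $[z_l,\infty)$, and set $\xi_l=z_lS$. The polynomial $d_1$ has at most $\xi_l$ roots in $(0,z_l]$, so $\xi_l\ge l$. If $d_k$ has such a root, then $k\le e^{z_l\Lambda}$. Hence $m_l\le\xi_le^{z_l\Lambda}$.

Choose $\rho=1/2$, $\sigma_l=z_l/2$, and $t_*=2\Lambda+8S+2S\ln(1/\gamma)$. By (2), $F_{q_l}(\sigma_l)\le1.1\xi_l$. The left side of (8) is therefore at most
$$\gamma\sum_l\xi_le^{-2.9\xi_l}\le\gamma\sum_{l\ge1}le^{-2.9l}<\gamma/12.$$
The first claim follows from $1/z_1\le S$ and $\max\{2S,\Lambda\}\le\Theta$.

Now let $q_1,\dots,q_\nu$ be the distinct nonconstant polynomials among the $d_k$. Let $k_l$ be the last index with $d_{k_l}=q_l$. Then $\nu\le g$ and $m_l\le k_lg$. Lemma 2.2 provides admissible $\sigma_l$ with
$$\ln k_l+F_{q_l}(\sigma_l)\le\sigma_l\alpha(\rho)\Theta.$$
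If $t_*$ is the sum of the first two terms in (9), each summand in (8) is at most $\rho/(6g)$. ∎

*Proof of Theorem 2.1:* Theorems 3.1 and 4.1 give (3). Under (4), $z_1\Theta\to\infty$, so $\liminf T^*/\Theta\ge1$. By (9), $\limsup T^*/\Theta\le\alpha(\rho)$ for every $\rho$, and $\alpha(\rho)\to1$ as $\rho\to0$.

Finally, suppose the positive zeros lie in $[z_-,z_+]\subset(0,\infty)$. Then $g\le z_+\Theta/2$ and $\sum_k\deg d_k\le ge^{z_+\Theta}$. If this sum diverges, then $\Theta\to\infty$ and $\ln(1+g)=o(z_1\Theta)$. ∎

## V. A DISTRIBUTED PROTOCOL AND ITS OPTIMALITY

We now allow time-varying costs that satisfy Assumption 2.3 at each time and
$$\|\nabla f_i(t,y)-\nabla f_i(t',y)\|\le\varepsilon\mu|t-t'|.\tag{10}$$
Strong monotonicity makes $y^*(t)$ $\varepsilon$-Lipschitz. The problem of [1] is the case $\varepsilon=0$. As in [1], agent $i$ measures its gradient only at its current output. Put $\bar\Theta=\max_i\Theta_i$ and $\bar R=\max_iR_i$.

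The parameters are chosen as follows.

- Set $\gamma=1/(4\kappa)$ and $h>2[(7+\ln4\kappa)\bar\Theta+\bar R]$. Let $b_i$ be agent $i$'s center map for the $\gamma$-feasible time $h/2$.
- Choose $\delta\in(0,1]$ and $t_0>(7+\ln(1/\delta))\bar\Theta+\bar R$. Let $b_i^0$ be its center of $\Omega$ for the $\delta$-feasible time $t_0$.
- Fix a common $s_0\in\Omega$, and set $t_j=t_0+jh$ and $r_j=D(1-\frac1{2\kappa})^j+2\kappa\varepsilon h$.

Each agent starts at an equilibrium with
$$y_i(0)\in(1-\delta)\Omega+\delta b_i^0.\tag{11}$$
Outputs at distance at least $\varrho>0$ from $\partial\Omega$ satisfy (11) with $\delta=\varrho/(\varrho+D)$. Agents placed at their centers can use $\delta=1$.

The decision-making layer is
$$\begin{aligned}K_j&=\Omega\cap\mathcal B(s_j,2r_j),\qquad a_{i,j}=(1-\gamma)s_j+\gamma b_i(K_j),\\ s_{j+1}&=P_\Omega\Big(s_j-\frac1{NL}\sum_{i=1}^N\nabla f_i(t_j,y_i(t_j))\Big).\end{aligned}\tag{12}$$
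Agent $i$ moves to $a_{i,0}$ during $[0,t_0]$. In the first half of $[t_j,t_{j+1}]$, the network computes the average in (12). In the second half, agent $i$ moves from $a_{i,j}$ to $a_{i,j+1}$ inside $K_j$.

The control layer superposes the trajectories of Definition 4.1. Stabilizing feedback around their sum may be added without changing the nominal motion.

**Theorem 5.1.** Under Assumptions 2.1–2.3 and (10), and from equilibria satisfying (11), this protocol is well defined and safe. For all $i$ and $t\ge0$,
$$\|y_i(t)-y^*(t)\|\le5De^{-(t-t_0)/(2\kappa h)}+7\kappa h\varepsilon.\tag{13}$$

*Proof:* We show by induction that $y_i(t_j)=a_{i,j}$ and $\|s_j-y^*(t_j)\|\le r_j$. Both hold for $j=0$.

The exact projected gradient step is a $(1-1/\kappa)$-contraction that fixes $y^*(t_j)$. Since $\|a_{i,j}-s_j\|\le r_j/(2\kappa)$, the step in (12) differs from it by at most $r_j/(2\kappa)$. Hence
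$$\|s_{j+1}-y^*(t_j)\|\le\Big(1-\frac1{2\kappa}\Big)r_j=r_{j+1}-\varepsilon h.$$
This gives $\|s_{j+1}-y^*(t_{j+1})\|\le r_{j+1}$. Because $r_{j+1}\le r_j$, it also gives
$$\|a_{i,j+1}-s_j\|\le\frac{r_j}{2\kappa}+\Big(1-\frac1{2\kappa}\Big)r_j+r_j=2r_j.$$
Thus $a_{i,j+1}\in K_j$, and the required transfer exists.

On $[t_j,t_{j+1}]$ the output lies in $K_j$, so its error is at most $3r_j+\varepsilon h$. This yields (13), which is trivial for $t\le t_0$. The steady-state terms in (7) telescope and the remainders are uniformly summable. Hence all states and inputs are bounded. ∎

**Theorem 5.2.** Suppose Assumption 2.1 holds and $\bar\Theta>0$. Consider identical costs $f_i=\frac\mu2\|y-c\|^2$ with $c\in\Omega$, and initial states that do not depend on $c$.

1. There is a smooth $\Omega$ with the following property. If a safe protocol guarantees $\max_i\|y_i(t)-y^*\|\le\Gamma De^{-vt}$ for all fixed $c$ and all $t\ge0$, with $v>0$, then $v\le8\ln(10\Gamma)/\bar\Theta$.
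2. For each $\varepsilon>0$ there is a smooth $\Omega$ with the following property. If a deterministic causal protocol is safe for all $\varepsilon$-Lipschitz paths $c(t)\in\Omega$, then for one such path,
$$\limsup_{t\to\infty}\max_i\|y_i(t)-y^*(t)\|\ge\varepsilon\bar\Theta/80.$$

Both claims cover centralized protocols that know the current costs completely.

*Proof:* Apply Theorem 3.1 to an agent attaining $\bar\Theta$. For some target, its error exceeds $D/10$ at a time $t\ge\bar\Theta/8$. This proves the first claim.

For the second, rescale $\Omega$ so that $D=\varepsilon\bar\Theta/8$. Given a path on $[0,t']$, consider the continuations that move straight to one of the targets at speed $\varepsilon$ and stop there. Each arrives by $t'+\bar\Theta/8$. By causality, all share the same state at $t'$. Hence one has error greater than $D/10$ at some $t''\ge t'+\bar\Theta/8$. Keep this continuation until $t''$ and repeat. Causality preserves the earlier errors. ∎

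**Remark 5.1.** Suppose $\bar R=0<\bar\Theta$ and the agents start at their centers. Take $h=3(7+\ln4\kappa)\bar\Theta$ and $t_0=h/2$. For fixed $\kappa$, (13) then has a prefactor below $7D$, a rate of order $1/\bar\Theta$, and a residual error of order $\varepsilon\bar\Theta$. By Theorem 5.2, neither order can be improved for all safety sets, the first under a bounded prefactor. We do not claim that the dependence on $\kappa$ is optimal.

**Remark 5.2.** For fixed costs $f_i=\frac12\|y-c_i\|^2$, as in the examples of [1], one gradient measurement reveals $c_i$. One averaging step then reveals $y^*$. The upper bounds of Theorem 2.1, including the sharp constant, are thus attained in a distributed way, up to the time taken by that step.

## VI. EXAMPLES

Consider a minimal realization of $p$ decoupled channels $(\zeta_j-s)/(s+1)^2$, with $\zeta_j\in[1,2]$. Without a safety constraint, controllability permits arbitrarily fast settling. On a box aligned with the axes, Theorem 2.1 applied to each channel bounds the settling time by $14$, for every $p$.

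**Example 6.1 (equal zeros).** If all $\zeta_j=1$, then $d_1=\dots=d_p=s-1$. As $p\to\infty$,
$$T^*=(1+o(1))\ln p.$$
A slightly rounded regular simplex gives the lower bound.

**Example 6.2 (distinct zeros).** If the $\zeta_j$ are pairwise distinct, however close, then $d_1=\prod_j(s-\zeta_j)$ and $d_2=1$. Hence
$$T^*=(2+o(1))\sum_{j=1}^p\frac1{\zeta_j},$$
which is of order $p$. A thin neighborhood of a generic segment gives the lower bound. Its width depends on the agent, which is why $T^*$ can be discontinuous in the zeros.

**Example 6.3 (interaction of the two effects).** Take $p=\lceil e^{2n}\rceil$ identical channels $(1-s)^n/(1+s)^{n+1}$. Then $2S+\Lambda=4n+o(1)$, whereas
$$\lim_{n\to\infty}\frac{T^*}n=\min_{0<\sigma<1}\frac{2+2\operatorname{artanh}\sigma}{\sigma}\approx5.24.$$
The two delays combine to more than their sum, so the sharp constant requires the full formula (1).

## VII. CONCLUSION

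We determined the worst-case safe settling time of linear agents with real unstable zeros up to absolute constants, and with its exact leading term under (4). This limits how far the speed guarantees of [1] can be improved by any protocol. For a fixed condition number and suitably placed agents, a distributed protocol attains the resulting order.

Our constructions use exact models and may need large inputs. For nonreal unstable zeros, the bounds in (3) differ by the additional term $R$, and the correct order remains open.

## APPENDIX I: PROOF OF LEMMA 2.1

Controllability gives a unimodular matrix $W(s)$ with $[sI-A,\ -B]\,W=[I,\ 0]$. Write its columns after the first $n$ as $\operatorname{col}(X,U)$. Multiplying the system matrix by $W$ gives $\begin{bmatrix}I&0\\ *&CX\end{bmatrix}$. Thus $CX$ has full normal row rank and invariant factors $e_k$. After a unimodular change of these columns, the Smith form gives a unimodular $M$ with
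$$MCX=[\operatorname{diag}(e_1,\dots,e_p),\ 0].$$

A bounded trajectory from zero satisfies $(sI-A)\hat x=B\hat u$ in $\operatorname{Re}s>0$. Applying $W^{-1}$ shows that $\hat x=X\omega$ with $\omega$ analytic there. Hence $M_k\hat y=e_k\omega_k$, which proves the first claim.

For the second, write $\partial=d/dt$ and $e_k=e_k^+e_k^-$, where $e_k^+$ contains the roots in $\operatorname{Re}s\ge0$. If $f$ is smooth with compact support and $\hat f(z)=0$, then $e^{zt}\int_{-\infty}^te^{-zt'}f(t')\,dt'$ is smooth with compact support and has transform $\hat f/(s-z)$. Applying this repeatedly gives $M_k(\partial)\dot v=e_k^+(\partial)h_k$, with $h_k$ smooth and compactly supported in $[0,\infty)$.

Solve $e_k^-(\partial)\dot w_k=h_k$ with $w_k=0$ for $t\le0$. Then $e_k(\partial)w_k=M_k(\partial)v$. Since $e_k^-$ is Hurwitz, $w_k\to M_k(0)\Delta/e_k(0)$ and its derivatives tend to zero, all exponentially. Pad $w$ with zeros and set $x=X(\partial)w$ and $u=U(\partial)w$. This trajectory has the stated properties. ∎

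## APPENDIX II: PROOF OF LEMMA 3.2

Since $H_q(0)=1$ and $H_q'(0)=-2S(q)$, only the bounds on $\psi$ need proof. By continuity in the roots, we may assume they are distinct, say $\zeta_1<\dots<\zeta_n$. The residue of $H_q$ at $-\zeta_j$ is
$$\xi_j=2\zeta_j\prod_{i\ne j}\frac{\zeta_i+\zeta_j}{\zeta_i-\zeta_j},$$
and it has sign $(-1)^{j-1}$. Also $\psi(t)=\sum_j(\xi_j/\zeta_j)e^{-\zeta_jt}$.

For $t>0$, define
$$\Xi=\operatorname{diag}(\xi_j),\quad E=\operatorname{diag}(e^{-\zeta_jt}),\quad G=\Big[\frac1{\zeta_i+\zeta_j}\Big],\quad J=G^{1/2}\,\Xi E\,G^{1/2}.$$
The matrix $J$ is symmetric and $\operatorname{tr}J=\psi(t)/2$. We show that its eigenvalues, ordered by decreasing modulus, alternate in sign and lie in $(-1,1)$.

Partial fractions and $H_q(\zeta_i)=0$ give
$$(G\Xi G)_{ik}=\frac{H_q(\zeta_i)-H_q(\zeta_k)}{\zeta_k-\zeta_i}=0\quad(i\ne k),\qquad(G\Xi G)_{ii}=-H_q'(\zeta_i)=\frac1{\xi_i}.$$
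Hence $\Xi G\Xi=G^{-1}$. It follows that $J^2$ is similar to $(\Xi EG)^2=EG^{-1}EG$, and thus to $G^{-1}EGE$. The matrices $G$ and $EGE$ are the Gram matrices of the exponentials on $(0,\infty)$ and $(t,\infty)$. Therefore each eigenvalue $\lambda^2$ of $J^2$ lies in $(0,1)$. Its eigenspace corresponds to those $\varphi\in\mathcal E(q)$ for which
$$(\mathbf 1_{(t,\infty)}-\lambda^2)\varphi\ \perp\ \mathcal E(q)\quad\text{in }L^2(0,\infty).\tag{14}$$

By Rolle's theorem, a nonzero combination of $r+1$ real exponentials has at most $r$ real zeros, counted with multiplicity. So any $r\le n-1$ prescribed points are exactly the sign changes of some element of $\mathcal E(q)$.

Suppose a nonzero $\varphi$ in (14) had $\varphi(t)=0$. The function in (14) would then change sign only at zeros of $\varphi$, hence at most $n-1$ times. Pairing it with an element having the same sign changes would contradict (14). Thus evaluation at $t$ is injective on each eigenspace, and every eigenvalue of $J^2$ is simple.

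Order the eigenvalues of $J$ so that $1>|\lambda_1|>\dots>|\lambda_n|>0$. By continuity, their signs do not depend on $t>0$. Consider the matrix of $r\times r$ minors of $\Xi EG$, whose eigenvalue of largest modulus is $\lambda_1\cdots\lambda_r$. After multiplication by $e^{(\zeta_1+\dots+\zeta_r)t}$, it converges as $t\to\infty$ to a matrix with one nonzero row. The only nonzero eigenvalue of this limit is $\xi_1\cdots\xi_r\det[G_{ij}]_{i,j\le r}$.

The determinant is positive, so $\lambda_r$ has sign $(-1)^{r-1}$. Consequently,
$$\psi(t)/2=|\lambda_1|-|\lambda_2|+|\lambda_3|-\cdots\in(0,1).\qquad∎$$

## APPENDIX III: PROOF OF LEMMA 3.3

We use Cramér's exponential change of measure. Put
$$z=z(q),\qquad a=\beta z,\qquad v=\frac2\beta\sqrt{S(q)/z}\ \ge\ \frac2{\beta z}.$$
Let $\zeta$ run over the roots of $\tilde q=q/(s-z)$, and let $\psi$ be given by Lemma 3.2 for the roots $\zeta+a$. Let $X$ have density proportional to $e^{at}\psi(t)$, or let $X=0$ if $\tilde q$ is constant. Let $Y$ be an independent exponential variable of rate $z$. The density of $X+Y$ belongs to $\mathcal E(q)$.

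We claim that $\Phi(\sigma)=\ln\mathbb Ee^{\sigma X}$ satisfies, for $0\le\sigma\le(1-\beta)z$,
$$\Phi(\sigma)\ge(1-2\beta)F_q(\sigma)-\tfrac32\sigma v,\qquad\Phi''(\sigma)\le v^2.\tag{15}$$
The omitted root contributes $\ln\frac{z+\sigma}{z-\sigma}\le2\sigma/(\beta z)$ to $F_q$. This proves (15) when $X=0$. Otherwise,
$$\Phi(\sigma)=\ln\frac{e^{Q(\sigma)}-1}{e^{Q(0)}-1}-\ln\Big(1+\frac\sigma a\Big),\qquad Q(\sigma)=\sum_\zeta\ln\frac{\zeta+2a+\sigma}{\zeta-\sigma}.$$
Concavity gives $\ln(1+\frac\sigma{\zeta+2a})\ge(1-2\beta)\ln(1+\frac\sigma\zeta)$. Hence
$$\Phi(\sigma)\ge Q(\sigma)-Q(0)-\frac\sigma a\ge(1-2\beta)F_{\tilde q}(\sigma)-\frac\sigma{\beta z},$$
which yields the first bound in (15).

For the second, note that
$$Q''=\sum_\zeta\frac1{(\zeta-\sigma)^2}\Big[1-\Big(\frac{\zeta-\sigma}{\zeta+2a+\sigma}\Big)^2\Big].$$
We have $\zeta-\sigma\ge\beta\zeta$, and $1-x^2\le\min\{1,2\ln(1/x)\}$ on $(0,1]$. Thus $0\le Q''\le S(q)/(\beta^2z)$ and $Q''\le2Q/(\beta z)^2$. Differentiating $\Phi$ twice and dropping a negative term gives
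$$\Phi''\le Q''\Big(1+\frac1Q\Big)+\frac1{a^2}\le\frac{S(q)}{\beta^2z}+\frac3{\beta^2z^2}\le v^2.$$

Under the law tilted by $e^{\sigma X-\Phi(\sigma)}$, the variable $X$ has mean $\Phi'(\sigma)\ge0$ and variance at most $v^2$. It lies within $2v$ of this mean with probability at least $3/4$. Returning to the original law,
$$\mathbb P\{X\ge\Phi'(\sigma)-2v\}\ge\tfrac34e^{-I(\sigma)},\qquad I(\sigma)=\sigma\Phi'(\sigma)-\Phi(\sigma)+2\sigma v.$$
The function $I$ is continuous and increases from zero. Choose the largest $\sigma\in(0,(1-\beta)z]$ with $I(\sigma)\le\ell$. By independence, $\mathbb P\{X+Y\ge T'\}\ge\frac34e^{-\ell}$ for
$$T'=\Phi'(\sigma)-2v+\frac{\ell-I(\sigma)}z.$$
Either $I(\sigma)=\ell$ or $\sigma=(1-\beta)z$. In both cases the last term equals $(1-\beta)(\ell-I(\sigma))/\sigma$. By (15),
$$T'\ge(1-\beta)\Big[\frac{\ell+\Phi(\sigma)}\sigma-2v\Big]-2v\ge(1-3\beta)\tau(q,\ell)-6v=T.\qquad∎$$

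## APPENDIX IV: PROOF OF LEMMA 4.1

**Step 1: Scalar profiles.** Put $w=1/z_1$ and $\epsilon_l=\exp(F_{q_l}(\sigma_l)-\sigma_lt_*)$. Since $m_l\ge1$, (8) gives $\epsilon_l\le1/6$. Choose a smooth probability density $\chi\le2/w$ supported in $(0,w)$, and let $\omega=\chi*\mathbf 1_{[t_*+w,\infty)}$. The function $\omega$ rises monotonically from $0$ to $1$ during $[t_*+w,t_*+2w]$.

Let $\varphi\in\mathcal E(q_l)$. The function $\hat\varphi/H_{q_l}$ is strictly proper and has all its poles in the right half-plane. Its $L^2$ norm on $\operatorname{Re}s=-\sigma_l$ is therefore at most its norm on the imaginary axis. On the first line $|H_{q_l}|\le e^{F_{q_l}(\sigma_l)}$, and on the second $|H_{q_l}|=1$. Plancherel's theorem gives
$$\|e^{\sigma_lt}\varphi\|_{L^2(0,\infty)}\le e^{F_{q_l}(\sigma_l)}\|\varphi\|_{L^2(0,\infty)}.$$
Hence $\|\varphi\|_{L^2(t_*,\infty)}\le\epsilon_l\|\varphi\|_{L^2(0,\infty)}$, and so $\|\varphi\|_{L^2(0,\infty)}\le\sqrt2\|\varphi\|_{L^2(0,t_*)}$. By the Cauchy–Schwarz inequality,
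$$\Big|\int_{t_*+w}^\infty\varphi\,dt\Big|\le\frac{\epsilon_l}{\sqrt{\sigma_l}}\|\varphi\|_{L^2(0,t_*)}.$$

The Riesz theorem gives $\vartheta_l\in L^2(0,t_*)$, of norm at most $\epsilon_l/\sqrt{\sigma_l}$, such that $\vartheta_l+\mathbf 1_{[t_*+w,\infty)}$ annihilates $\mathcal E(q_l)$. Set $\theta_l=\chi*\vartheta_l$ and $\theta_{\nu+1}=0$. Then $\hat\omega+\hat\theta_l$ vanishes on $q_l$. Moreover, $\theta_l$ is supported in $[0,t_*+w]$ and $\|\theta_l\|_\infty\le\epsilon_l\sqrt{2/\rho}$. The $m_l$ are nondecreasing, so (8) gives
$$2\sum_{l=1}^\nu m_l\|\theta_l-\theta_{l+1}\|_\infty\le4\sum_{l=1}^\nu m_l\|\theta_l\|_\infty\le\gamma.\tag{16}$$

**Step 2: Chords and the center.** For $0\le l\le\nu$, define
$$W_l=\{\Delta\in\mathbb R^p:\ d_k\text{ divides }q_{l+1}M_k\Delta\text{ for every }k\}.$$
Then $\mathbb R^p=W_0\supset\dots\supset W_\nu$, and $W_l$ has codimension at most $m_l$ for $l\ge1$.

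For each $l\ge1$, consider the span of the image of $K-K$ in $\mathbb R^p/W_l$. Following Auerbach's construction, choose chord vectors $v_{lr}\in K-K$ whose images form a basis of this span with maximal absolute determinant. There are at most $m_l$ of them. By Cramer's rule, each $\Delta\in K-K$ is congruent modulo $W_l$ to
$$\Delta_l=\sum_r\xi_{lr}v_{lr},\qquad|\xi_{lr}|\le1.$$

Let $o_{lr}$ be the midpoint of the chord with vector $v_{lr}$, and give it weight $\pi_{lr}=2\|\theta_l-\theta_{l+1}\|_\infty/\gamma$. By (16), these weights sum to at most one. Assign the remaining weight to any point of $K$, and let $b(K)$ be the weighted mean. Since $o_{lr}+xv_{lr}\in K$ for $|x|\le1/2$, convexity gives
$$b(K)+\frac1\gamma\sum_{l=1}^\nu\big(\theta_l(t)-\theta_{l+1}(t)\big)\Delta_l\in K\quad\text{for all }t.\tag{17}$$

**Step 3: The transfer.** Take $\Delta=c-a$, $\Delta_0=0$ and $\Delta_{\nu+1}=\Delta$. Define
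$$v=\sum_{l=1}^{\nu+1}(\omega+\theta_l)(\Delta_l-\Delta_{l-1})=\omega\Delta+\sum_{l=1}^\nu(\theta_l-\theta_{l+1})\Delta_l.\tag{18}$$
Since $\Delta_l-\Delta_{l-1}\in W_{l-1}$, the first expression shows that $M_k\hat v$ vanishes on $d_k$.

For $t\le t_*+w$ we have $\omega=0$. Thus (17) and $a\in(1-\gamma)K+\gamma b(K)$ give $a+v(t)\in K$. Afterwards, $a+v(t)$ lies on the segment from $a$ to $c$, and it equals $c$ for $t\ge t_*+2w$. If $d_1=1$, take instead $v=\omega\Delta$ with an arbitrarily short smooth monotone step $\omega$.

**Step 4: Nonreal zeros.** We use Smith's posicast filter [17]. For each root $z$ in the sum defining $R$, put $t_z=\pi/\operatorname{Im}z$. Consider the probability measure with masses at $0$ and $t_z$ in the ratio $1:e^{t_z\operatorname{Re}z}$. Its transform vanishes at $z$ and $\bar z$.

Convolve $v$ with all these measures. This adds $R$ to the duration and preserves $a+v(t)\in K$ by convexity. The resulting output satisfies the hypothesis of Lemma 2.1(2), so it is realizable.

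Finally, each term of the first sum in (18), after filtering, is realizable by itself. It is a fixed scalar profile multiplied by a vector of $W_{l-1}$ whose norm is $O(\operatorname{diam}K)$. Applying Lemma 2.1(2) to bases of these subspaces gives (7). ∎
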